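\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\sltwo}{\mathfrak{sl}_2}

\title{Anchored Discrete Factor Analysis without Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Bayesian network over the latent variables of an anchored noisy-or model can be learned from unlabeled data alone. The consistency theorem of Halpern, Horng and Sontag takes as input the number of latent variables, an anchor for each, and the anchors' noise rates. We remove all three inputs, provided that each latent variable has six children and that latent variables with heavily overlapping children satisfy a counting condition. The result holds for every positive latent distribution and all nonzero failure probabilities, and $m+O(\log m)$ observed variables can suffice for $m$ latent ones. With bounded degrees and parameters bounded away from degeneracy, our algorithm runs in polynomial time and needs $O(\log n)$ samples of the $n$ observed variables.
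\end{abstract}

\section{Introduction}

A medical record lists symptoms, tests and prescriptions, while the questions of scientific interest concern the diseases behind them and how one disease leads to another. Discrete factor analysis models such data with a Bayesian network on binary latent variables and a layer of noisy binary observations below it.

Two obstacles stand in the way of learning this network. The first is identifiability: if the latent variables may have any joint distribution, noise in an observation is easily mistaken for randomness in its cause. The second is computation, since that joint distribution has exponentially many entries. \citet{HHS} overcome both using \emph{anchors}, observations with a single parent. Their Theorem~1 says that the latent network can be consistently estimated, up to Markov equivalence, once an expert has listed the latent variables and named an anchor for each, and once the anchors' noise rates are available.

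We keep the assumption that anchors exist and dispense with the expert. In the noisy-or model used by \citet{HHS}, conditioning on the absence of an observation transforms the moments of the others by a Kronecker product of $2\times2$ matrices. The nontrivial factors sit at the anchors of its parents, and their eigenvectors are the noise rates. Our main technical result is that this product is essentially unique, however the latent variables depend on each other. Algorithm~\ref{alg} searches for these products and then selects the anchors by linear programming.

\medskip\noindent{\bf Contributions:}\quad Under the conditions of Section~\ref{sec:task}, we prove the following.
\begin{itemize}
\item The observed distribution determines the number of latent variables, the anchors and all parameters. No set of measure zero is excluded (Theorem~\ref{thm:id}).
\item If observations have boundedly many parents, the anchors and loading graph are recovered exactly, and the noise rates and loadings to accuracy $\varepsilon$, in polynomial time from $O(\varepsilon^{-2}\log n)$ samples. The latent network may be dense (Theorem~\ref{thm:par}).
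\item A faithful latent network is consistently estimated with no input besides the data (Corollary~\ref{cor}). With bounded degrees, $O(\log n)$ samples and polynomial time suffice (Theorem~\ref{thm:str}).
\end{itemize}

\begin{algorithm}[t]
\caption{\label{alg}Unsupervised anchored factor analysis (details in Section~\ref{sec:learn}).}
\begin{algorithmic}[1]
\Require Samples of the observed variables
\State For each observation $j$ and small set $B$, test for a transfer for $j$ with support $B$.
\State Group the anchors that share a parent.
\State Select one anchor per latent variable by linear programming.
\State Read the noise rates and loadings from the transfers.
\State Recover the latent moments and learn the latent network.
\Ensure Anchors, loadings, and a Markov equivalence class
\end{algorithmic}
\end{algorithm}

\noindent{\bf Road map:}
\begin{itemize}
\item Section~\ref{sec:task} states the model and our conditions.
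\item Section~\ref{sec:rec} reviews earlier work, introduces transfers and gives the identifiability theorem.
\item Section~\ref{sec:learn} gives the algorithm and its guarantees.
\item The appendices contain the proofs.
\end{itemize}

\section{The unsupervised anchored factor analysis task}\label{sec:task}

{\bf Notation:} The latent variables are $Y_1,\dots,Y_m$ and the observations are $X_1,\dots,X_n$. All are binary, and we often refer to them by index. A tensor in $(\R^2)^{\otimes r}$ is a function on $\{0,1\}^r$, and $\mathbf e_0,\mathbf e_1$ is the standard basis of $\R^2$. A \emph{product operator} is a Kronecker product $M=\bigotimes_bM_b$ of invertible real $2\times2$ matrices. Its \emph{support} is the set of $b$ for which $M_b$ is not a multiple of the identity. An operator acts as the identity on coordinates that it does not mention.

\medskip\noindent{\bf The model:} The latent vector has distribution $P$. Given $Y=y$ the observations are independent, and
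\begin{equation}\label{eq:model}
g_j(y):=\Pr(X_j=0\mid Y=y)=c_j\prod_i f_{i,j}^{\,y_i},\qquad c_j,f_{i,j}\in(0,1].
\end{equation}
Here $1-c_j$ is the leak probability and the $f_{i,j}$ are failure probabilities. The \emph{loading graph} makes $Y_i$ a parent of $X_j$ when $f_{i,j}<1$. For a set $L$ of latent variables, $\ch(L)$ is the set of observations with a parent in $L$. The word ``child'' always refers to this graph.

\begin{definition}
An \emph{anchor} is an observation with exactly one parent. A model of the form \eqref{eq:model} is \emph{anchored} if every latent variable has an anchor.
\end{definition}

We assume that the data come from an anchored model in which $P(y)>0$ for all $y$ and every observation has a parent. Call $Y_i$ \emph{covering} if some other latent variable has at most four children that are not children of $Y_i$. We use two conditions, in both of which anchors count as children.
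\begin{itemize}
\item[(C1)] Every latent variable has at least six children.
\item[(C2)] Every nonempty set $L$ of covering latent variables has $|\ch(L)|>2|L|$.
\end{itemize}

Condition (C2) holds in two quite different regimes. Suppose first that observations have at most $k$ parents and latent variables have at least $k+2$ children. Setting aside one anchor each, a set $L$ sends at least $(k+1)|L|$ edges to its other children, so there are more than $|L|$ of these and (C2) follows.

Second, (C2) is vacuous when no variable is covering. Choose $t\ge4$ with $\binom{t}{\lfloor t/2\rfloor}\ge m$ and take $t$ groups of four observations. Give each latent variable an anchor and its own set of $\lfloor t/2\rfloor$ groups as children, and discard unused groups. Then (C1) and (C2) hold with $n=m+O(\log m)$.

\section{Recovering anchors and their noise rates}\label{sec:rec}

\subsection{Previous work -- known noise rates and second views}

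When anchors and noise rates are known, the latent moments follow by linear inversion \citep{CL,HHS}. \citet{Saeed} develop the same strategy for Gaussian networks with known measurement models. To obtain noise rates, \citet{HHS} suggest a second anchor for every latent variable, labeled examples, or assumptions guaranteeing unambiguous cases. The unsupervised noisy-or algorithms of \citet{JHS} and \citet{AGMR} assume independent latent variables.

For dependent latent variables, the standard route is Kruskal's theorem, applied to two disjoint sets of observations that each resolve all $2^m$ latent states. The closest results to ours take this route. \citet{LG} prove identifiability when the loading graph contains two triangular blocks, and they require each observation to distinguish all configurations of its parents. \citet{ZWG} replace the triangular blocks by matchings and obtain generic identifiability. They also prove consistency, for fixed $m$, of an estimator that fits all $2^m$ latent probabilities. Both identifiability theorems need $n\ge2m+1$, and both cover more general observation models than ours.

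Sharp conditions are known for Boolean models in which each observation has only two response probabilities \citep{GX,LX}, whereas a noisy-or with $k$ parents has up to $2^k$. Other approaches start from a mixture oracle \citep{Kivva} or from the graph recording which observations share a parent \citep{KZ}.

\subsection{Transfers -- connection to tensor symmetries}

Like \citet{HS}, we work with negative moments. For $x\in\{0,1\}^n$, let $T(x)$ be the probability that $X_j=0$ for all $j$ with $x_j=1$. Then
\begin{equation}\label{eq:T}
T=\sum_yP(y)\bigotimes_j\psi_j(y),\qquad \psi_j(y)=\begin{pmatrix}1\\ g_j(y)\end{pmatrix}.
\end{equation}
Write $T^{j,0}$ and $T^{j,1}$ for the slices $x_j=0$ and $x_j=1$. The first marginalizes $X_j$ and the second restricts to the event $X_j=0$.

\begin{definition}
A \emph{transfer} for $j$ is a product operator $M$ on the other coordinates, with factors of positive trace and determinant, such that $T^{j,1}=MT^{j,0}$.
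\end{definition}

Transfers depend only on the observed distribution. To see that they exist, choose a \emph{reference anchor} $a_i$ for each $Y_i$ and call all other observations \emph{ordinary}. An ordinary observation may itself be an anchor. The noise rates of $a_i$ are recorded in the invertible matrix
\[
R_i=\begin{pmatrix}1&1\\ c_{a_i}&c_{a_i}f_{i,a_i}\end{pmatrix},
\]
whose columns are the two values of $\psi_{a_i}$. For ordinary $j$ put
\begin{equation}\label{eq:canon}
M^*_j=c_j\bigotimes_iR_i\diag(1,f_{i,j})R_i^{-1},
\end{equation}
with factor $i$ acting on coordinate $a_i$. This operator multiplies the term of $T^{j,0}$ indexed by $y$ by $g_j(y)$, so it is a transfer. This fact does not need positivity of $P$.

Reading parameters from the eigenvectors of an operator between two slices is a classical device \citep{Chang,AHK}. There the operator is determined by inverting a second view of full rank. We may have no such view, and use the product form instead. If $M$ and $M'$ are transfers for $j$, then $M^{-1}M'$ is a product operator that fixes $T^{j,0}$. Such symmetries have been studied in quantum information, where generic tensors of order at least five are known to have none \citep{GKW}. That result does not apply here, since neither \eqref{eq:T} nor the distribution of a sparse network is generic. We use the fact that a symmetry must also survive the rescalings caused by other observations.

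Call $u\in(\R^2)^{\otimes m}$ \emph{thick} if its set of zero entries is empty or has the form $\{y:\omega\cdot y=\kappa\}$, where $\omega\ge0$ has at least three positive entries.

\begin{lemma}\label{lem:rigid}
Let $u$ be thick, and let $D=\bigotimes_l\diag(1,d_l)$ and $E=\bigotimes_l\diag(1,e_l)$ with $d_l,e_l\in(0,1]$. Suppose that $s=\bigotimes_ls_l$, with all $\det s_l>0$, fixes each of $u$, $Du$, $Eu$ and $DEu$. If $d_i<1$ and $e_i<1$, then $s_i$ is diagonal or antidiagonal.
\end{lemma}

Four tensors suffice whatever the value of $m$, which is why the number of children in (C1) is a constant. The proof is in Appendix~\ref{app:rigid}.

\subsection{Identifying the anchors}

We state the uniqueness of transfers under a local hypothesis, so that it also applies to small marginals of the model. For $j\notin B$, call the pair $(j,B)$ \emph{guarded} if both of the following hold.
\begin{enumerate}
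\item Every latent variable whose reference anchor is in $B$ has four ordinary children $b\ne j$ such that $j$ is not the reference anchor of a parent of $b$.
\item If $j$ is a reference anchor, its parent has three ordinary children.
\end{enumerate}
Under (C1), the pair is guarded if $j$ is ordinary, or if $j$ is the reference anchor of a non-covering variable, or if $B$ contains no reference anchor.

\begin{proposition}\label{prop:unique}
Let $M$ be a transfer for $j$ with support $B$, and let $(j,B)$ be guarded. Then $B$ consists of anchors and contains an anchor of every parent of $j$. If all anchors in $B$ are reference anchors, then $j$ is ordinary and $M=M_j^*$.
\end{proposition}

\begin{proposition}\label{prop:pair}
Under (C1), there is a transfer for $j$ with support $\{b\}$ if and only if $j$ and $b$ are anchors of the same latent variable.
\end{proposition}

Both are proved in Appendix~\ref{app:transfer}. They leave open the possibility that the anchor of a covering variable has a spurious transfer, and so looks like an ordinary observation. Treating it as one would force all other children of its parent to become anchors. By (C2), this increases the number of latent variables. Appendix~\ref{app:id} turns this count into the following theorem.

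\begin{theorem}\label{thm:id}
Assume (C1) and (C2). Any anchored model with at most $m$ latent variables and the same distribution of $X$ has exactly $m$ latent variables. After they are renumbered, it has the same $P$, $c$ and $f$.
\end{theorem}

The competing model may have any anchors, loading graph and latent distribution. It need not satisfy (C1) or (C2). The bound on its size cannot be dropped, because any ordinary observation can be rewritten as a slightly noisy copy of a new latent variable.

\section{Model learning}\label{sec:learn}

\subsection{Learning anchors and factor loadings, $P(\mathcal X\mid\mathcal Y)$}

Let $\alpha\in(0,1/2]$ and $w=17k^2$. The model is \emph{$(k,\alpha)$-regular} if
\begin{itemize}
\item every observation has at most $k$ parents;
\item $c_j\ge\alpha$ for all $j$, and $f_{i,j}\in[\alpha,1-\alpha]$ on every edge;
\item every marginal of $P$ on at most $w$ variables has all entries at least $\alpha$.
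\end{itemize}
Given $N$ independent samples and a failure probability $\delta$, let $\hat T$ be the empirical moments and put $\eta=\sqrt{(w+1)\log(4n/\delta)/N}$. The first four steps of Algorithm~\ref{alg} are as follows.

\medskip\noindent{\bf Step 1 (testing):} For each $j$ and each $B\not\ni j$ with $1\le|B|\le k$, consider the operators
\[
M(\theta)=c\bigotimes_{b\in B}Q_b\diag(1,f_b)Q_b^{-1},\qquad Q_b=\begin{pmatrix}1&1\\ \gamma_b&\gamma_b\phi_b\end{pmatrix}.
\]
The parameter vector $\theta$ ranges over the box $c,\gamma_b\in[\alpha,1]$ and $f_b,\phi_b\in[\alpha,1-\alpha]$. For a set $W\supseteq B$ with $j\notin W$, let $T_W^{j,h}$ be $T^{j,h}$ with all indices outside $W$ set to $0$. \emph{Accept} $(j,B)$ if some $\theta$ in an $\eta$-grid of the box satisfies
\begin{equation}\label{eq:test}
\|\hat T_W^{j,1}-M(\theta)\hat T_W^{j,0}\|_\infty\le\tau:=\alpha^{-12k}\eta
\quad\text{for all such $W$ with $|W|\le w$}.
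\end{equation}
Store one such $\theta$.

\medskip\noindent{\bf Step 2 (grouping):} Put $j$ and $b$ in the same class when $(j,\{b\})$ is accepted. Let $\mathcal C$ contain one member of every class, including the singleton classes. Discard the accepted pairs $(j,B)$ with $B\not\subseteq\mathcal C$.

\medskip\noindent{\bf Step 3 (selecting anchors):} Minimize $\sum_jz_j$ over $z\in[0,1]^n$ subject to
\begin{equation}\label{eq:lp}
\begin{aligned}
z_j+z_b&\ge1&&\text{for every remaining pair $(j,B)$ and every $b\in B$},\\
z_j&=1&&\text{if no pair $(j,B)$ remains}.
\end{aligned}
\end{equation}
Create one latent variable for each $j$ with $z_j=1$, with anchor $j$. This is the fractional vertex cover program, whose connection with expansion conditions goes back to \citet{NT}. Condition (C2) makes its optimum unique and integral.

\medskip\noindent{\bf Step 4 (reading parameters):} For each unselected $j$, its remaining pair $(j,B)$ names the anchors of its parents. The stored $c$ and $f_b$ estimate its parameters, and $\gamma_b,\phi_b$ estimate those of the anchor $b$.

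\begin{theorem}\label{thm:par}
For each $k$ there is a constant $C_k$ with the following property. Let the model be $(k,\alpha)$-regular and satisfy (C1) and (C2), and let $\varepsilon,\delta\in(0,1)$. If
\[
N\ge\alpha^{-C_k}\varepsilon^{-2}\log(4n/\delta),
\]
then with probability at least $1-\delta/2$, Steps 1--4 return $m$, an anchor for each latent variable, the exact loading graph, and all $c_j$ and $f_{i,j}$ to within $\varepsilon$, up to renumbering of the latent variables. The running time is $(nN)^{O(k^2)}$.
\end{theorem}

\subsection{Learning $P(\mathcal Y)$}

{\bf Structure learning background:}\quad Suppose that $P$ is Markov and faithful to a directed acyclic graph $\mathcal G$ in which every node has at most $d$ neighbors. Given correct answers to independence queries with conditioning sets of size at most $d$, the PC algorithm returns the Markov equivalence class of $\mathcal G$ using $m^{O(d+1)}$ queries \citep{SGS}. We measure conditional dependence by
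\[
\Delta(i,l\mid Z)=\max_{y_Z}\Bigl|\det\bigl(P(y_i,y_l,y_Z)\bigr)_{y_i,y_l}\Bigr|,
\]
which is zero exactly when $Y_i\perp Y_l\mid Y_Z$. Let $\lambda\in(0,1]$ be a lower bound on its nonzero values for $|Z|\le d$.

\medskip\noindent{\bf Step 5 (learning the network):} With anchors and noise rates in hand, we are in the setting of \citet{HHS}. Estimate the marginal of $P$ on a set $L$ by applying $\bigotimes_{i\in L}\hat R_i^{-1}$ to the empirical moments of the corresponding anchors. Run PC, declaring independence when $\hat\Delta<\lambda/2$.

\begin{theorem}\label{thm:str}
For each $k$ there is a constant $C_k'$ with the following property. Let the model be as in Theorem~\ref{thm:par}, and let $\mathcal G$, $d$ and $\lambda$ be as above. If
\[
N\ge\alpha^{-C_k'(d+1)}\lambda^{-2}\log(4n/\delta),
\]
then Algorithm~\ref{alg} returns the Markov equivalence class of $\mathcal G$ with probability at least $1-\delta$, in time $(nN)^{O(k^2+d)}$.
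\end{theorem}

Theorems~\ref{thm:par} and~\ref{thm:str} are proved in Appendices~\ref{app:stable} and~\ref{app:alg}. For consistency alone, none of $k,d,\alpha,\lambda$ needs to be known.

\begin{corollary}\label{cor}
There is an estimator, using only samples of $X$, with the following property. If (C1) and (C2) hold and $P$ is Markov and faithful to $\mathcal G$, then almost surely, for all large $N$, it returns $m$, the loading graph and the Markov equivalence class of $\mathcal G$.
\end{corollary}

\subsection{Putting it all together}

Table~\ref{tab} compares the guarantees. The price of removing supervision is that we use the noisy-or form, positivity of $P$, and (C1)--(C2). \citet{HHS} adopt the noisy-or form to learn loadings, but their structure theorem does not need it.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
Result & Supplied & Smallest $n$ allowed & Guarantee\\\hline
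\citet{HHS} & $m$, anchors, noise rates & $m$ & consistency\\
\citet{LG} & none & $\ge2m+1$ & identifiability\\
\citet{ZWG} & $m$ & $\ge2m+1$ & generic identifiability, consistency\\
Theorem~\ref{thm:id}, Corollary~\ref{cor} & none & $m+O(\log m)$ & identifiability, consistency\\
Theorem~\ref{thm:str} & bounds $k,d,\alpha,\lambda$ & $O(m)$ & polynomial time, $O(\log n)$ samples
\end{tabular}
\caption{\label{tab}Learning a network on $m$ binary latent variables from $n$ observations. The first three rows allow observation models other than noisy-or.}
\end{table}

\section{Conclusion}

In a noisy-or model, the observations that are not anchors can reveal which observations are anchors and how noisy they are. Under two conditions on the loading graph, this makes anchored structure learning fully unsupervised. Several questions remain. We do not know whether (C2) is necessary or whether six is the best constant in (C1). The exponents $C_k$ come from a compactness argument and are not explicit, and the grid search is meant to establish polynomial time rather than to be practical.

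\begin{thebibliography}{99}\small
\bibitem[Anandkumar et~al.(2012)]{AHK} A.~Anandkumar, D.~Hsu and S.~Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
\bibitem[Arora et~al.(2017)]{AGMR} S.~Arora, R.~Ge, T.~Ma and A.~Risteski. Provable learning of noisy-or networks. \emph{STOC}, 2017.
\bibitem[Bochnak et~al.(1998)]{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Chaganty and Liang(2014)]{CL} A.~Chaganty and P.~Liang. Estimating latent-variable graphical models using moments and likelihoods. \emph{ICML}, 2014.
\bibitem[Chang(1996)]{Chang} J.~Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Mathematical Biosciences} 137, 1996.
\bibitem[Gour et~al.(2017)]{GKW} G.~Gour, B.~Kraus and N.~Wallach. Almost all multipartite qubit quantum states have trivial stabilizer. \emph{Journal of Mathematical Physics} 58, 2017.
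\bibitem[Gu and Xu(2021)]{GX} Y.~Gu and G.~Xu. Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statistica Sinica} 31, 2021.
\bibitem[Halpern et~al.(2015)]{HHS} Y.~Halpern, S.~Horng and D.~Sontag. Anchored discrete factor analysis. arXiv:1511.03299, 2015.
\bibitem[Halpern and Sontag(2013)]{HS} Y.~Halpern and D.~Sontag. Unsupervised learning of noisy-or Bayesian networks. \emph{UAI}, 2013.
\bibitem[Jernite et~al.(2013)]{JHS} Y.~Jernite, Y.~Halpern and D.~Sontag. Discovering hidden variables in noisy-or networks using quartet tests. \emph{NIPS}, 2013.
\bibitem[Katok(1992)]{Katok} S.~Katok. \emph{Fuchsian Groups}. University of Chicago Press, 1992.
\bibitem[Kim and Zhou(2026)]{KZ} D.~S.~Kim and Q.~Zhou. Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926, 2026.
\bibitem[Kivva et~al.(2021)]{Kivva} B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam. Learning latent causal graphs via mixture oracles. \emph{NeurIPS}, 2021.
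\bibitem[Kruskal(1977)]{Kruskal} J.~Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. \emph{Linear Algebra and its Applications} 18, 1977.
\bibitem[Lee and Gu(2025)]{LG} S.~Lee and Y.~Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.
\bibitem[Lin and Xu(2026)]{LX} M.~Lin and G.~Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.
\bibitem[Nemhauser and Trotter(1975)]{NT} G.~Nemhauser and L.~Trotter. Vertex packings: structural properties and algorithms. \emph{Mathematical Programming} 8, 1975.
\bibitem[Saeed et~al.(2020)]{Saeed} B.~Saeed, A.~Belyaeva, Y.~Wang and C.~Uhler. Anchored causal inference in the presence of measurement error. \emph{UAI}, 2020.
\bibitem[Spirtes et~al.(2000)]{SGS} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
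\bibitem[Walck and Lyons(2007)]{WL} S.~Walck and D.~Lyons. Maximum stabilizer dimension for nonproduct states. arXiv:0706.1785, 2007.
\bibitem[Zhang et~al.(2026)]{ZWG} W.~Zhang, Y.~Wang and Y.~Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.
\end{thebibliography}

\appendix

\section{Symmetries that survive two rescalings}\label{app:rigid}

Here we prove Lemma~\ref{lem:rigid}. Studying a stabilizer through the coordinate projections of its Lie algebra is familiar for unitary groups \citep[e.g.,][]{WL}, and the first half of Step 3 is a form of Goursat's lemma.

Identify matrices of positive determinant, up to scalars, with $G=PSL_2(\R)$. This group acts by M\"obius maps on the upper half-plane together with its boundary $\R\cup\{\infty\}$. An element is triangular (upper or lower) exactly when it fixes $\infty$ or $0$, and antidiagonal exactly when it swaps them. The matrix $\diag(1,d)$ acts as the dilation $z\mapsto z/d$. We use these standard facts \citep[see][]{Katok}:
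\begin{itemize}
\item The fixed set of a nontrivial element is one interior point, one boundary point or two boundary points. An element of order two fixes no boundary point.
\item Nontrivial commuting elements have the same fixed set.
\item A finite subgroup fixes an interior point.
\end{itemize}
Also, $\sltwo=\sltwo(\R)$ is simple, its two-dimensional subalgebras are conjugate to the upper triangular one, and its automorphisms are conjugations by $GL_2(\R)$.

Let $H\subseteq G^m$ be the group of elements that preserve the line $\R u$, and let $\mathfrak h$ be its Lie algebra. As the image of a real algebraic group, $H$ has finitely many components. Write $H_l$ and $\mathfrak h_l$ for the projections to coordinate $l$, and put $s^F=F^{-1}sF$. By hypothesis,
\[
s,\ s^D,\ s^E,\ s^{DE}\in H.
\]

\paragraph{Step 1: two kinds of elements are absent from $H$.}
\emph{(a) An element of $H$ with diagonal factors is trivial.} If the zero set of $u$ is nonempty, fix all coordinates except three with $\omega_l>0$. The zeros in the resulting cube form an antichain, so there are at most three of them. Hence at most $3/8$ of all entries vanish. In each direction $l$, some edge of $\{0,1\}^m$ therefore has two nonzero endpoints. Our element multiplies both by the same number, so its $l$th factor is scalar.

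\emph{(b) An element of $H$ with unipotent triangular factors is trivial.} Suppose its nontrivial factors are indexed by $U\ne\emptyset$. After exchanging the labels $0$ and $1$ in some coordinates, they are $I+t_l\nu$ with $t_l\ne0$, $\nu\mathbf e_0=\mathbf e_1$ and $\nu\mathbf e_1=0$. Their product is unipotent, so it fixes $u$ and its logarithm annihilates $u$. With $1_l$ denoting the $l$th unit vector, this says
\[
\sum_{l\in U:\,y_l=1}t_l\,u(y-1_l)=0\qquad\text{for all }y.
\]
Taking $y$ with a single $1$ in $U$ shows that $u$ vanishes on $\{y_U=0\}$. The zero set is thus nonempty. It contains no edge in a direction with $\omega_l>0$, so all these directions belong to $U$. Call three of them $1,2,3$, and put $p_l=u(1_l)/t_l$. Taking $y=1_l+1_{l'}$ gives $p_1+p_2=p_1+p_3=p_2+p_3=0$, so $p_1=0$. Now $u$ vanishes on the edge from $0$ to $1_1$, a contradiction.

\medskip
Fix $i$ with $d_i,e_i<1$. Steps 2 and 3 show that $s_i$ is triangular or antidiagonal. Suppose that it is neither.

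\paragraph{Step 2: the case $\mathfrak h_i\ne\sltwo$.}
The group $H_i$ preserves a set $\Gamma$ consisting of one point or of two boundary points. Indeed, if $\mathfrak h_i=0$ then $H_i$ is finite and has a fixed point. Otherwise take the common fixed set of $\exp\mathfrak h_i$, which is preserved because $H_i$ normalizes $\mathfrak h_i$. Since $s,s^D,s^{DE}\in H$, the map $s_i$ preserves $t\Gamma$ for the three distinct values $t=1,\,1/d_i,\,1/(d_ie_i)$.

If $\Gamma$ meets $\{0,\infty\}$, then $s_i$ preserves the nonempty set $\Gamma\cap d_i^{-1}\Gamma=\Gamma\cap\{0,\infty\}$, so it is triangular or antidiagonal. Hence $\Gamma$ avoids $\{0,\infty\}$. If $\Gamma$ is one point, $s_i$ has three fixed points and is trivial. So $\Gamma=\{z,z'\}$ with $z,z'$ real and nonzero. Then $s_i^2$ has at least three fixed points, so $s_i$ has order two and swaps $tz$ with $tz'$. Write $s_i(\zeta)=(p\zeta+q)/(r\zeta-p)$. For three values of $t$,
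\[
r\,zz'\,t^2-p\,(z+z')\,t-q=0 .
\]
This forces $q=r=0$, a contradiction.

\paragraph{Step 3: the case $\mathfrak h_i=\sltwo$.}
Let $\mathfrak a$ be an ideal of $\mathfrak h$ of least dimension with $\mathfrak a_i\ne0$. By simplicity, $\mathfrak a_i=\sltwo$. By minimality, $[\mathfrak a,\mathfrak a]=\mathfrak a$. Proper subalgebras of $\sltwo$ are solvable, so each $\mathfrak a_l$ is $0$ or $\sltwo$. Let $J=\{l:\mathfrak a_l\neq0\}$.

For $l\in J$, the kernel $\mathfrak k_l$ of $\mathfrak a\to\mathfrak a_l$ is an ideal of $\mathfrak h$ of codimension three in $\mathfrak a$. Minimality gives $\mathfrak k_l\subseteq\mathfrak k_i$, so these kernels are equal. An element of $\mathfrak k_i$ thus vanishes in every coordinate, and $\mathfrak k_i=0$. It follows that
\[
\mathfrak a=\{(\varphi_l(\xi))_{l\in J}:\xi\in\sltwo\}
\]
for automorphisms $\varphi_l$, with $\varphi_i$ the identity. We regard the $\varphi_l$ as automorphisms of $G$ as well.

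For $h\in H$, the ideal $\mathfrak a\cap h\mathfrak ah^{-1}$ contains $[\mathfrak a,h\mathfrak ah^{-1}]$, whose $i$th projection is $\sltwo$. By minimality, $h$ normalizes $\mathfrak a$. The adjoint action of $G$ is faithful, so
\begin{equation}\label{eq:tied}
h_l=\varphi_l(h_i)\qquad(h\in H,\ l\in J).
\end{equation}

Let $D_l,E_l$ denote the factors of $D,E$. Fix $l\in J$ and put $\tilde D=\varphi_l^{-1}(D_l)$. Applying \eqref{eq:tied} to $s$ and $s^D$ gives $\tilde D^{-1}s_i\tilde D=D_i^{-1}s_iD_i$. Applying it to $s^E$ and $s^{DE}$ gives the same equation with $E_i^{-1}s_iE_i$ in place of $s_i$. So $\tilde DD_i^{-1}$ commutes with both $s_i$ and $E_i^{-1}s_iE_i$.

If $\tilde DD_i^{-1}$ were nontrivial, these two elements would have the same fixed set. The fixed set of $s_i$ would then be a nonempty finite set invariant under the dilation $E_i$. It would lie in $\{0,\infty\}$, making $s_i$ triangular. Hence $D_l=\varphi_l(D_i)$ for all $l\in J$. But then the element with factors $D_l$ on $J$ and the identity elsewhere lies in $\exp\mathfrak a\subseteq H$. This contradicts (a).

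\paragraph{Step 4: triangular factors are diagonal.}
Put $v=s^{-1}s^D$. Both $v$ and $v^E=(s^E)^{-1}s^{DE}$ lie in $H$, hence so does $h=v^{-1}v^E$. If $d_l=1$ or $e_l=1$, then $h_l$ is trivial. At every other coordinate, Steps 2 and 3 leave two cases.
\begin{itemize}
\item If $s_l$ is diagonal or antidiagonal, then $v_l$ is diagonal and $h_l$ is trivial.
\item If $s_l$ is triangular but not diagonal, then $v_l$ is a nontrivial unipotent triangular matrix. Conjugation by $E_l$ multiplies its off-diagonal entry by $e_l^{\pm1}\ne1$, so $h_l$ is also nontrivial, unipotent and triangular.
\end{itemize}
By (b), the second case never occurs. \qed

\section{Transfers are supported on anchors}\label{app:transfer}

Let $M$ be a transfer for $j$ with support $B$. Change basis by $R_i^{-1}$ at each reference anchor $a_i\ne j$, so that $\psi_{a_i}(y)$ becomes $\mathbf e_{y_i}$. This preserves the traces and determinants of the factors of $M$. We index these coordinates by their latent variables, writing $M_i$ for the factor at $a_i$. If $b$ is ordinary and $j$ is not the reference anchor of a parent of $b$, then $M_b^*$ becomes the diagonal product operator $D_b$ that multiplies by $g_b(y)$.

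\begin{lemma}\label{lem:diag}
If $(j,B)$ is guarded, then $M_i$ is diagonal for every reference anchor $a_i\ne j$.
\end{lemma}

\begin{proof}
We may assume $a_i\in B$. Let $b_0,\dots,b_3$ be the children of $Y_i$ provided by guardedness. Write $D_t$ for $D_{b_t}$, and $D_S=\prod_{t\in S}D_t$. The difficulty is that $M$ may act on all four of these coordinates. We first derive an equation involving operators on reference anchors only.

By \eqref{eq:T}, both $V=T^{j,0}$ and $V=T^{j,1}$ satisfy $V^{b_0,1}=D_0V^{b_0,0}$. Let $M_A$ be the part of $M$ on the reference anchors, and write
\[
M_{b_0}=\begin{pmatrix}p&q\\p'&q'\end{pmatrix},\qquad K=M_A^{-1}D_0M_A,\qquad V_0=(T^{j,0})^{b_0,0}.
\]
The two $b_0$-slices of $T^{j,1}=MT^{j,0}$ are the images of $(p+qD_0)V_0$ and $(p'+q'D_0)V_0$ under the other factors of $M$. Canceling those factors gives
\[
(p'+q'D_0)V_0=K(p+qD_0)V_0 .
\]
Now set the remaining ordinary indices to $1$ on $\{b_t:t\in S\}$ and to $0$ elsewhere. Let $\bar P>0$ be the marginal of $P$ on the latent variables whose reference anchor is not $j$. With $u=(p+qD_0)\bar P$ and $v=(p'+q'D_0)\bar P$, we obtain
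\begin{equation}\label{eq:K}
KD_Su=D_Sv\qquad\text{for all }S\subseteq\{1,2,3\}.
\end{equation}
Since $M_{b_0}$ is invertible, $u$ and $v$ have no common zero, and the zero set of $u$ is empty or a level set of $g_{b_0}$. The support of $K$ is the set of parents of $b_0$, and its $i$th factor is $K_i=M_i^{-1}\diag(1,f_{i,b_0})M_i$.

We will use the following observation.
\begin{itemize}
\item[$(*)$] If $\Lambda$ is diagonal and not scalar, $F$ has nonzero trace, and $F^{-1}\Lambda F$ is diagonal, then $F$ is diagonal.
\end{itemize}
Indeed, $F$ permutes the two coordinate axes, and swapping them would give trace zero. By $(*)$, it suffices to show that $K_i$ is diagonal.

\emph{Case 1: $b_0$ has at least three parents.} Then $u$ is thick. By \eqref{eq:K}, $v=Ku$ and $KD_Su=D_SKu$. Hence $s=K^{-1}D_1^{-1}KD_1$ fixes $D_Su$ for every $S\subseteq\{2,3\}$. Its factors have determinant one, so $s_i$ is diagonal or antidiagonal by Lemma~\ref{lem:rigid}. With $\Lambda=\diag(1,1/f_{i,b_1})$, the matrix $s_i\Lambda=K_i^{-1}\Lambda K_i$ has positive trace, so it is diagonal. By $(*)$, so is $K_i$.

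\emph{Case 2: $b_0$ has at most two parents.} Fix the values of all other latent variables. Then \eqref{eq:K} concerns functions on at most four points, and $D_t$ is multiplication by a function $\chi_t$ that is strictly decreasing in $y_i$. Let $\mathcal F_0$ be the constants, and let $\mathcal F_t=\mathcal F_{t-1}+\chi_t\mathcal F_{t-1}$. By linearity, $K(\chi u)=\chi v$ for all $\chi\in\mathcal F_3$.

If the dimension grows at all three steps, $\mathcal F_3$ contains every function. Otherwise some $\mathcal F_{t-1}$ is closed under multiplication by $\chi_t$. It then contains all polynomials in $\chi_t$, including the indicators of the sets where $\chi_t$ is largest and smallest. Either way, for each $h\in\{0,1\}$ there is a nonzero $\chi\in\mathcal F_3$ supported on $\{y_i=h\}$.

The tensors $\chi u$ and $\chi v$ are not both zero, so by invertibility of $K$ neither is. Both have the factor $\mathbf e_h$ in coordinate $i$. Thus $\mathbf e_h$ is an eigenvector of $K_i$ for $h=0,1$.
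\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Put $\Psi(y)=\bigotimes_{b\ne j}\psi_b(y)$. We claim that
\begin{equation}\label{eq:eig}
M\Psi(y)=g_j(y)\Psi(y)\qquad\text{for every }y.
\end{equation}
By Lemma~\ref{lem:diag}, the equation $T^{j,1}=MT^{j,0}$ separates over the indices of the reference anchors other than $j$. If $j$ is ordinary, this is \eqref{eq:eig} multiplied by $P(y)>0$.

If $j=a_i$, let $y^0,y^1$ be two latent states differing only in coordinate $i$. We get
\[
\sum_{h=0}^1P(y^h)\,M\Psi(y^h)=\sum_{h=0}^1P(y^h)g_j(y^h)\,\Psi(y^h).
\]
The tensors $\Psi(y^0)$ and $\Psi(y^1)$ have nonparallel factors at three ordinary children of $Y_i$. A sum of two nonzero rank-one tensors with nonparallel factors in three coordinates determines its two summands \citep{Kruskal}. So the summands on the two sides agree, either in order or after a swap. A swap would make some $M_b$ exchange two distinct lines and have trace zero. This proves \eqref{eq:eig}.

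It follows that every $\psi_b(y)$ is an eigenvector of $M_b$. If $b$ has two or more parents, $g_b$ takes at least three values, so $M_b$ has three distinct eigenlines and is scalar. Thus $B$ consists of anchors. The eigenvalue $g_j(y)$ can then depend on $y_i$ only if $B$ contains an anchor of $Y_i$.

Finally, suppose that $B$ consists of reference anchors. It contains the reference anchor of every parent of $j$ and does not contain $j$, so $j$ is ordinary. Then \eqref{eq:eig} says that $M=D_j$, which is $M_j^*$ in the original basis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
If $j$ and $b$ are anchors of one variable, take $b$ as its reference anchor and use $M_j^*$. Conversely, suppose there is a transfer $M$ for $j$ with support $\{b\}$. If $(j,\{b\})$ is guarded, then $b$ is an anchor of every parent of $j$, as required. Under (C1), the only other case is $j=a_i$ and $b=a_l$ with $i\ne l$. We show that it is impossible.

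Choose distinct ordinary children $b_1$ of $Y_i$ and $b_2$ of $Y_l$. Fix the other latent variables by slicing at their reference anchors. Set the ordinary indices to $1$ on $S$ and to $0$ elsewhere, for $S=\emptyset,\{b_1\},\{b_1,b_2\}$. This gives three $2\times2$ arrays $V$ indexed by $(x_j,x_b)$. They all lie in the two-dimensional space $\{V:V^{j,1}=MV^{j,0}\}$.

On the other hand, since $P>0$, they are the images under a single invertible linear map of nonzero multiples of
\[
\Bigl(1,\prod_{b'\in S}f_{i,b'}\Bigr)\otimes\Bigl(1,\prod_{b'\in S}f_{l,b'}\Bigr).
\]
The first and third of these matrices differ in both factors, so their multiples are the only rank-one matrices in their span. The second is a multiple of neither. The three arrays are therefore linearly independent, a contradiction.
\end{proof}

\section{The smallest anchored model is unique}\label{app:id}

Here we prove Theorem~\ref{thm:id}. Let $A'$ be a set of reference anchors for the competing model, so $|A'|\le m$. By \eqref{eq:canon} for that model, every $j\notin A'$ has a transfer $M'_j$ with support in $A'$. Let $L$ be the set of true latent variables with no anchor in $A'$. For the other true latent variables, choose reference anchors in $A'$.

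Let $i\in L$. If an ordinary child $j$ of $Y_i$ were outside $A'$, Proposition~\ref{prop:unique} applied to $M_j'$ would put an anchor of $Y_i$ in $A'$. So all ordinary children of $Y_i$ lie in $A'$. Likewise $Y_i$ is covering, since otherwise the same argument would apply to $j=a_i\notin A'$. Counting reference anchors and ordinary children gives
\[
m\ge|A'|\ge(m-|L|)+(|\ch(L)|-|L|).
\]
By (C2), $L$ is empty. Hence $A'=\{a_1,\dots,a_m\}$, and we number the competing latent variables accordingly.

Proposition~\ref{prop:unique} now gives $M'_j=M_j^*$ for every ordinary $j$. Their $i$th factors in \eqref{eq:canon} are proportional, and each has positive eigenvalues of which the largest is $1$. So the factors are equal, which gives $f'_{i,j}=f_{i,j}$ and then $c'_j=c_j$. If $j$ is an ordinary child of $Y_i$, the columns of $R_i$ are the eigenvectors of the $i$th factor, ordered by decreasing eigenvalue and scaled to have first entry $1$. Thus $R'_i=R_i$. Finally, the moment tensor of the reference anchors is $(\bigotimes_iR_i)P$, which determines $P$. \qed

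\section{Approximate transfers are close to exact ones}\label{app:stable}

Fix any choice of reference anchors. Let $j\notin B$ and $1\le|B|\le k$. Call $(j,B)$ \emph{true} if $j$ is ordinary and $B$ is the set of reference anchors of its parents. In that case $M_j^*=M(\theta^*)$ for a point $\theta^*$ of the box in Step 1. Call $(j,B)$ \emph{false} in either of two cases:
\begin{enumerate}
\item $B=\{b\}$, and $j$ and $b$ are not anchors of the same variable;
\item the pair is guarded but not true, and all anchors in $B$ are reference anchors.
\end{enumerate}

\begin{lemma}\label{lem:stable}
For each $k$ there is a constant $C$ with the following property. In a $(k,\alpha)$-regular model satisfying (C1), every true or false pair has a set $W\supseteq B$, with $j\notin W$ and $|W|\le w$, such that for all $\theta$ in the box
\[
\rho(\theta):=\|T_W^{j,1}-M(\theta)T_W^{j,0}\|_\infty\ge
\begin{cases}\alpha^C&\text{if the pair is false,}\\ \alpha^C\|\theta-\theta^*\|_\infty&\text{if the pair is true.}\end{cases}
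\]
\end{lemma}

\begin{proof}
\emph{Reduction to bounded size.} Start with $B\cup\{j\}$. If the pair is guarded, add the at most $4k+3$ children that witness this. Otherwise add the children $b_1,b_2$ from the proof of Proposition~\ref{prop:pair}. Then add the reference anchors of all parents of these at most $5k+4$ observations, and call the result $W\cup\{j\}$. We have $|W|\le5k+3+k(5k+4)\le w$.

The marginal on $W\cup\{j\}$ is an anchored model with at most $w$ latent variables, whose joint probabilities are at least $\alpha$. Up to renaming, the number of possibilities for its loading graph, reference anchors, $j$ and $B$ is bounded in terms of $k$. Fix one possibility, and fix $\alpha$. The parameters of the small model and $\theta$ then range over a compact set, and the arguments of Appendix~\ref{app:transfer} apply at every point of it.

\emph{False pairs.} Each $M(\theta)$ has support exactly $B$. By Appendix~\ref{app:transfer}, it is not a transfer of the small model. So $\rho$ has a positive minimum on the compact set.

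\emph{True pairs.} First note that $\theta$ is a smooth function of $M(\theta)$. Partial traces give the factors up to scale, their distinct eigenvalues and eigenvectors give $f_b$ and $Q_b$, and the full trace then gives $c$.

Suppose that $\rho(\theta)/\|\theta-\theta^*\|_\infty\to0$ along a sequence of small models and points $\theta\ne\theta^*$. Pass to a subsequence along which the models, the points $\theta$ and the normalized differences all converge, the last to a unit vector $v$. In the limit $\rho=0$, so $\theta-\theta^*\to0$ by Proposition~\ref{prop:unique}. In the limiting model, the directional derivative therefore satisfies $\partial_vM(\theta^*)\,T_W^{j,0}=0$.

The operator $\xi=M(\theta^*)^{-1}\partial_vM(\theta^*)$ is a sum of operators that each act on one coordinate of $B$. Thus $e^{t\xi}$ is a product operator fixing $T_W^{j,0}$. For small $t$, the operator $M(\theta^*)e^{t\xi}$ is a transfer with support in $B$, so it equals $M(\theta^*)$ by Proposition~\ref{prop:unique}. Hence $\xi=0$. Since $\theta$ is a smooth function of $M(\theta)$, this gives $v=0$, a contradiction. The ratio therefore has a positive infimum.

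\emph{Dependence on $\alpha$.} In either case let $\beta(\alpha)>0$ be the infimum, capped at $1$. It is nondecreasing in $\alpha$, and semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity \citep[Section 2.6]{BCR}. Applying this to $t\mapsto1/\beta(1/t)$ and using monotonicity gives $\beta(\alpha)\ge\alpha^C$ on $(0,1/2]$ for some $C$. Take the largest $C$ over the finitely many possibilities.
\end{proof}

\section{Correctness of the algorithm}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
There are at most $(n+1)^{w+1}$ moments of order at most $w+1$. By Hoeffding's inequality, all are estimated to within $\eta$ with probability at least $1-\delta/2$. Assume that this happens. Take $C_k$ large enough that $2\tau<\alpha^C\varepsilon$, with $C$ from Lemma~\ref{lem:stable}.

\emph{Testing.} In the operator norm induced by $\|\cdot\|_\infty$, we have $\|Q_b\|\le2$ and $\|Q_b^{-1}\|\le2\alpha^{-2}$. Each factor of $M(\theta)$ thus has norm at most $\alpha^{-4}$ and partial derivatives of norm at most $\alpha^{-9}$. Hence $\|M(\theta)\|\le\alpha^{-4k}$, and $\theta\mapsto M(\theta)$ is $\alpha^{-6k-5}$-Lipschitz.

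For a true pair, the grid point nearest to $\theta^*$ has empirical residual at most $(1+\alpha^{-4k}+\alpha^{-6k-5})\eta\le\tau$, so the pair is accepted. Conversely, \eqref{eq:test} implies $\rho(\theta)\le2\tau$. By Lemma~\ref{lem:stable}, no false pair is accepted, and the $\theta$ stored for a true pair is within $\varepsilon$ of $\theta^*$. These statements hold for every choice of reference anchors at once.

\emph{Grouping.} It follows that $(j,\{b\})$ is accepted exactly when $j$ and $b$ are anchors of the same variable. So $\mathcal C$ contains exactly one anchor of each latent variable. Take these as the reference anchors, and let $A$ be the set of them. After Step 2:
\begin{itemize}
\item each ordinary $j$ has exactly one remaining pair, its true pair;
\item the reference anchor of a non-covering variable has no remaining pair.
\end{itemize}
We need nothing about the remaining pairs of the other reference anchors.

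\emph{Selecting anchors.} Every constraint in \eqref{eq:lp} involves a member of $A$, so the indicator of $A$ is feasible, with value $m$. Let $z$ be any feasible point. For $0\le t<1$, put $L_t=\{i:1-z_{a_i}>t\}$. The equality constraints show that $L_t$ consists of covering variables. The inequalities show that each ordinary child $j$ of $L_t$ has $z_j>t$. By (C2),
\[
\sum_{j\notin A}z_j\ \ge\int_0^1\bigl(|\ch(L_t)|-|L_t|\bigr)\,dt\ \ge\int_0^1|L_t|\,dt=\sum_i(1-z_{a_i}),
\]
and the second inequality is strict unless all $z_{a_i}=1$. So $\sum_jz_j\ge m$, with equality only at the indicator of $A$.

\emph{Reading parameters.} Step 4 therefore uses exactly the true pairs. Every reference anchor occurs in one of them by (C1), so all parameters are estimated to within $\varepsilon$.

For the running time, there are $n^{O(k)}$ pairs, $N^{O(k)}$ grid points and $n^{O(k^2)}$ sets $W$, and the linear program has $n$ variables.
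\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:str}]
Apply Theorem~\ref{thm:par} with $\varepsilon=\alpha^{C'(d+1)}\lambda$, where $C'$ is a large absolute constant. If $C_k'$ is large enough, its sample bound holds. By Hoeffding's inequality, all moments of order at most $d+2$ are also estimated to within $\varepsilon$, with probability at least $1-\delta/2$.

On both events, $R_i^{-1}$ and $\hat R_i^{-1}$ have norm at most $2\alpha^{-2}$ and differ by $O(\alpha^{-4}\varepsilon)$. Replacing one factor at a time shows that every latent marginal on at most $d+2$ variables is estimated with entrywise error $\alpha^{-O(d+1)}\varepsilon$. For large $C'$ this gives $|\hat\Delta-\Delta|<\lambda/2$ whenever $|Z|\le d$. All the tests used by PC are then correct, and they take $(nN)^{O(d+1)}$ time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Run Algorithm~\ref{alg} with $k=d=n$, $\alpha=\lambda=1/\log N$ and $\delta=N^{-2}$. For large $N$, a fixed model is $(k,\alpha)$-regular and its nonzero dependences are at least $\lambda$. The sample bounds of Theorems~\ref{thm:par} and~\ref{thm:str} are then polynomial in $\log N$, so they eventually hold. The failure probabilities are summable, and the Borel--Cantelli lemma finishes the proof.
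\end{proof}

\end{document}
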